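# An Exponential Lower Bound for Infeasible Line Search Barrier Algorithms with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal–dual line search barrier algorithms with Newton or reduced space quasi-Newton directions are analyzed for linearly constrained problems. Suppose that primal and dual variables take a common step, limited by a fixed fraction-to-the-boundary rule, and that the barrier parameter does not increase. From suitable starting points near the bounds, the iterates then follow a nondegenerate parametric simplex path through all of its pivots. For a simplex described by $2N+1$ variables we obtain a starting point, with $O(N)$ bits per component, from which $2^N$ iterations are needed to reduce the constraint violation noticeably. This holds for every line search and every objective, provided that gradients and Hessian approximations are bounded. If the barrier parameter may grow and the Hessian approximations are also positive semidefinite, the same directions reach feasibility in polynomially many iterations on bounded, strictly feasible problems.

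## 1 Introduction

We study how long an interior point algorithm needs to become feasible for the problem

$$\min\ f(x) \quad \text{s.t.} \quad Ax=b,\quad x\ge 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is differentiable and $A\in\mathbb R^{m\times n}$ has rank $m<n$. The algorithms in question take damped Newton-type steps for the *barrier problems*

$$\min\ \varphi_\mu(x):=f(x)-\mu\sum_{q=1}^n\ln x^{(q)} \quad \text{s.t.} \quad Ax=b, \tag{1.2}$$

starting from a positive point that may violate the equations.

Wächter and Biegler [13] proposed a reduced space quasi-Newton algorithm of this kind, whose global convergence theorem assumes a bounded penalty parameter. They report that variables get stuck at their bounds unless the step contains the barrier part of the so-called cross term. In [12] they showed that line search interior point methods can fail altogether, but that example depends on a nonlinear constraint. This leaves the question whether such methods are efficient at least for linear constraints.

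In the worst case they are not. Our results concern a common primal–dual step length that obeys a fixed fraction-to-the-boundary rule and is otherwise arbitrary.

- Close to the bounds, and under explicit smallness and nondegeneracy conditions, the algorithm follows the parametric dual simplex method. Each pivot costs a number of iterations proportional to the logarithm of the inverse of the smallness parameter, or more (Theorem 3.1).
- For a constraint matrix with entries $0,\pm1$, this gives an exponential lower bound from a starting point of polynomial bit length. It holds for all bounded gradients and Hessian approximations, provided that $\mu$ never grows beyond a fixed multiple of an earlier value (Theorem 4.1).
- The same bound holds for the basic infeasible primal–dual method of linear programming, started at the vector of all ones, with centering parameters bounded away from zero. Here the usual separate primal and dual step lengths are covered as well (Corollary 4.1).

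Two complementary results locate the difficulty. Without the full barrier cross term, the algorithm can remain infeasible forever in two variables (Proposition 2.1). With it, a suitably *increasing* barrier parameter gives a polynomial bound for reaching feasibility on bounded, strictly feasible problems, if the Hessian approximations are bounded and positive semidefinite (Theorem 5.1).

Infeasible primal–dual methods for linear programs were shown to converge by Kojima, Megiddo, and Mizuno [5]. The polynomial bounds of Zhang [17] and Mizuno [8] use a neighborhood of a central path and a starting point that dominates a solution. The homogeneous method [15] is polynomial from the vector of all ones, but uses different directions. The lower bounds in [1, 2, 11] apply to polynomial methods, so they do not exceed a polynomial in the bit length.

Closest in spirit is the work of Megiddo and Shub [7], who showed that continuous affine scaling trajectories starting near the boundary can pass all vertices of the Klee–Minty cube [4]. Exponentially long parametric paths are due to Murty [10], and our example is a variant of these constructions. What is new, to our knowledge, is the proof that discrete primal–dual iterates cannot leave such a path, although neither a neighborhood condition nor a decrease of the complementarity gap is imposed.

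Section 2 describes the class of algorithms. Section 3 proves the tracking theorem, from which the exponential bounds are derived in Section 4. Section 5 treats increasing barrier parameters.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $e$ is the vector of all ones. Components and subvectors are written as $x^{(q)}$ and $x^{\mathcal B}$, and $X$, $V$ are the diagonal matrices formed from $x$, $v$. Vector inequalities hold componentwise.

## 2 The Algorithm

### 2.1 The Search Directions

At an iterate $(x_k,v_k)>0$, where $v_k$ contains the bound multipliers, we consider solutions of

$$Ad^x=b-Ax_k, \tag{2.1a}$$
$$\nabla f(x_k)+W_kd^x-v_k-d^v\in\operatorname{range}(A^T), \tag{2.1b}$$
$$V_kd^x+X_kd^v=\mu_ke-X_kV_ke. \tag{2.1c}$$

The choice $W_k=\nabla^2f(x_k)$ gives the primal–dual Newton direction for (1.2).

For the reduced space direction of [13], partition $A=[A_1\ A_2]$ with $A_2$ nonsingular, and let

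$$Z=\begin{bmatrix}I\\-A_2^{-1}A_1\end{bmatrix},\qquad Y=\begin{bmatrix}0\\I\end{bmatrix},\qquad \Sigma_k=X_k^{-1}V_k.$$

Given a quasi-Newton matrix $B_k$, that method sets $d^x=Yp_Y+Zp_Z$ with $p_Y=A_2^{-1}(b-Ax_k)$ and

$$p_Z=-(B_k+Z^T\Sigma_kZ)^{-1}\left(Z^T\nabla\varphi_{\mu_k}(x_k)+w_k\right),\qquad w_k=Z^T\Sigma_kYp_Y. \tag{2.2}$$

It then computes $d^v$ from (2.1c). Eliminating $d^v$ from (2.1b) and multiplying by $Z^T$ shows that this is (2.1) with $W_k=\operatorname{diag}(B_k,0)$.

### 2.2 Description of the Algorithm

**Algorithm:**

Given: A constant $\iota\in(0,1)$ and a point $(x_0,v_0)>0$. For $k=0,1,\dots$:

1. Choose $\mu_k>0$, a matrix $W_k$, and a solution $(d^x,d^v)$ of (2.1).
2. Choose any $\alpha_k\in(0,1]$ that satisfies the fraction-to-the-boundary rule
$$\alpha_kd^x\ge-\iota x_k,\qquad \alpha_kd^v\ge-\iota v_k. \tag{2.3}$$
3. Set $(x_{k+1},v_{k+1}):=(x_k,v_k)+\alpha_k(d^x,d^v)$.

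A finite or infinite sequence generated in this way is called a *run*. Step 2 admits every merit function and every backtracking rule. In particular, it covers the algorithm in [13] with the initial step size that is stated there as the implemented one. Shortening the last step of a finite run again gives a run. From (2.1a),

$$Ax_k-b=\theta_k(Ax_0-b),\qquad \theta_k:=\prod_{k'<k}(1-\alpha_{k'}). \tag{2.4}$$

When a single step is discussed we drop the index $k$, write $\Delta x=\alpha d^x$ and $\Delta v=\alpha d^v$, and denote the new point by $(x_+,v_+)$.

### 2.3 The Cross Term

We first confirm that the cross term $w_k$ cannot be omitted. Damping it by a factor, a device used in [3], also fails if the factor stays away from one.

**Proposition 2.1** *Consider the constraint $x^{(1)}+x^{(2)}=1$, and replace $w_k$ in (2.2) by $\zeta_kw_k$, where $0\le\zeta_k\le1-\gamma$ and $\gamma>0$. Let $B_k\ge0$, $\mu_k\le1$ and $|Z^T\nabla f(x_k)|\le G$. If*
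$$x_0^{(1)}\ge3,\qquad x_0^{(2)}\le\gamma/2,\qquad v_0^{(2)}\ge2(G+2)/\gamma,$$
*then $x_k^{(1)}\ge2$ for all $k$, whatever the step lengths.*

**Proof:** We show by induction that, in addition, $x^{(2)}$ decreases and $v^{(2)}$ increases. Let $c=x^{(1)}+x^{(2)}-1\ge1$. The reduced Hessian in (2.2) is at least $v^{(2)}/x^{(2)}$, and $w=cv^{(2)}/x^{(2)}$. Hence $p_Z=p'-\zeta'c$ with $0\le\zeta'\le1-\gamma$ and $|p'|\le(G+2)/v^{(2)}\le\gamma/2$.

The first component of $d^x$ is therefore at most $c$ in absolute value. The second is $-c-p_Z\le-\gamma c/2\le-x^{(2)}$, so $v^{(2)}$ increases by (2.1c). Moreover, $|\Delta x^{(1)}|\le(2/\gamma)|\Delta x^{(2)}|$, so the total movement of $x^{(1)}$ is at most $2x_0^{(2)}/\gamma\le1$. □

From now on the full cross term is used.

## 3 Tracking of a Parametric Linear Program

Fix $T\ge1$ and let $t_k:=T(1-\theta_k)$. By (2.4), $x_k$ is feasible at $t=t_k$ for

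$$\min\ v_0^Tx\quad\text{s.t.}\quad Ax=Ax_0+\frac tT(b-Ax_0),\quad x\ge0. \tag{3.1}$$

The interval $0\le t\le1$ represents the first fraction $1/T$ of the way to feasibility.

For a basis $\mathcal B$ of $A$ with complement $\mathcal N$, let $M=-A_{\mathcal B}^{-1}A_{\mathcal N}$. Then

$$Ay=0\iff y^{\mathcal B}=My^{\mathcal N},\qquad y\in\operatorname{range}(A^T)\iff y^{\mathcal N}=-M^Ty^{\mathcal B}. \tag{3.2}$$

The *reduced cost vector* of $\mathcal B$ is the element of $v_0+\operatorname{range}(A^T)$ that vanishes on $\mathcal B$. Our first assumption says that (3.1) has a nondegenerate solution path with $P$ pivots.

**Assumption 3.1** *There are numbers $0=\tau_0<\dots<\tau_{P+1}=1$ with $P\ge1$, bases $\mathcal B_0,\dots,\mathcal B_P$ with basic solutions $\bar x_l(t)$ and reduced cost vectors $\bar v_l$, and a constant $K\ge\max\{2,n,1/(1-\iota)\}$ with the following properties.*

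I. *For $1\le l\le P$, the basis $\mathcal B_l$ arises from $\mathcal B_{l-1}$ by replacing an index $i_l$ with a new index $j_l$, and $\bar x_{l-1}^{(i_l)}(\tau_l)=\bar x_l^{(j_l)}(\tau_l)=0$. Further, $j_l\ne i_{l+1}$ for $l<P$.*

II. *Apart from these zeros, the basic components of $\bar x_l(\tau_l)$ and $\bar x_l(\tau_{l+1})$ lie in $[1/K,K]$. So do the nonbasic components of $\bar v_l$.*

III. *For each $\mathcal B_l$, the nonzero entries of $M$ have absolute values in $[1/K,K]$, and $\tau_{l+1}-\tau_l\ge1/K$.*

The solution of (3.1) is then $\bar x(t):=\bar x_l(t)$ for $t\in[\tau_l,\tau_{l+1}]$. We define $\bar\tau_0:=0$, $\bar\tau_l:=(\tau_l+\tau_{l+1})/2$ for $l\ge1$, and

$$\kappa:=\frac{-\ln(1-\iota)}{\ln(1+\iota)}\ge1.$$

The second assumption involves an absolute integer constant $C_0\ge4$, which is fixed by the proof.

**Assumption 3.2** *For some $0<\eta\le K^{-C_0}$ we have $x_0^Tv_0\le\eta/2$, and every step taken from an iterate with $t_k<\bar\tau_P$ satisfies the following.*

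I. *$\|W_k\|\le\eta^2$, and there is $\tilde g_k\in\nabla f(x_k)+\operatorname{range}(A^T)$ with $\|\tilde g_k-v_0\|\le\eta^2T$.*

II. *$\mu_k\le\eta^{2\kappa+2}T$, and $\mu_k\le K\mu_{k'}$ for all $k'\le k$.*

Section 4 shows that, after scaling, these conditions hold for data of ordinary size when $x_0$ is suitably close to the origin.

### 3.1 A Single Complementary Pair

A complementarity product can grow substantially only if both of its factors increase, as was noticed in the proof of Lemma 3.3 in [13]. Part (a) below shows that both factors must also be small, which happens at every pivot. Part (b) will limit how small they can be at the same time.

**Lemma 3.1** *Let $(y,z)$ be one of the pairs $(x^{(q)},v^{(q)})$ or $(v^{(q)},x^{(q)})$. In every step:*

(a) $\displaystyle y_+z_+\le yz+\alpha\mu\left(1+\frac{\max\{y_+,z_+\}}{\max\{y,z\}}\right)$.

(b) *If $\Delta y\ge0$, then $y_+z_+^{1/\kappa}\ge(1-\alpha)\,yz^{1/\kappa}$.*

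**Proof:** By (2.1c),

$$z\Delta y+y\Delta z=\alpha(\mu-yz), \tag{3.3}$$

so that $y_+z_+=(1-\alpha)yz+\alpha\mu+\Delta y\Delta z$. Claim (a) is clear if $\Delta y\Delta z\le0$ or if both increments are negative. If both are positive, each term on the left of (3.3) is at most $\alpha\mu$. Then $\Delta y\Delta z\le\alpha\mu\min\{\Delta y/y,\Delta z/z\}$, which gives (a).

Claim (b) is clear if $\Delta z\ge0$. Otherwise $s:=-\Delta z/z\in(0,\iota]$, and (3.3) gives $y_+/y\ge1+s-\alpha\ge(1-\alpha)(1+s)$. The concave function $\ln(1+s)+\kappa^{-1}\ln(1-s)$ vanishes at $0$ and at $\iota$. Hence $(1+s)(1-s)^{1/\kappa}\ge1$. □

### 3.2 Steps Near a Pivot

Define $g_0:=v_0$ and

$$g_{k+1}:=(1-\alpha_k)g_k+\alpha_k\tilde g_k+W_k(x_{k+1}-x_k). \tag{3.4}$$

By (2.1b), $v_k-g_k\in\operatorname{range}(A^T)$. We call a finite run *controlled* if all of its iterates satisfy

$$t_k\le\bar\tau_P,\qquad x_k^Tv_k\le\eta,\qquad\|g_k-v_0\|\le\eta. \tag{3.5}$$

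Lemmas 3.2–3.4 concern a controlled run under Assumptions 3.1 and 3.2. Afterwards we show that the last two bounds in (3.5) hold automatically.

In the rest of this section, $O(a)$ denotes a quantity of norm at most $K^ca$, and $a\gtrsim a'$ means $a\ge K^{-c}a'$. Here $c$ is an absolute constant, independent in particular of $k$ and $l$. Only finitely many such constants occur, and $C_0$ is chosen large compared with all of them.

Let $h:=t_+-t=\alpha(T-t)$. Since $\theta_k\ge1-\bar\tau_P\ge1/(2K)$, we have

$$\sum h\le1,\qquad \frac hT\le\alpha\le\frac{2Kh}T,\qquad\prod(1-\alpha)\ge\frac1{2K}, \tag{3.6}$$

where the sum and the product extend over any set of steps.

With each $\tau_l$, $1\le l\le P$, we associate two *corners* $(\mathcal B,i,j)$. The *arrival corner* is $(\mathcal B_{l-1},i_l,j_l)$, and the *departure corner* is $(\mathcal B_l,j_l,i_l)$. At either corner, let $\mathcal R=\mathcal B\setminus\{i\}$, let $\bar x_{\mathcal B}(t)$ be the basic solution, and let $\xi$ be its derivative. We write $\bar v$ for the reduced cost vector of $\mathcal B$, and $\bar v'$ for that of the other basis at $\tau_l$.

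Assumption 3.1 gives $\xi=O(1)$, with $\xi^{(i)}\le-1/K$ at arrival and $\xi^{(i)}\ge1/K$ at departure. Applying (3.2) to $\bar v'-\bar v$ gives $M_{ij}=\bar v^{(j)}/\bar v'^{(i)}>0$, and so $M_{ij}\ge1/K$.

The *margin* of an iterate at a corner is the smallest component of $x^{\mathcal R}$ and $v^{\mathcal N}$.

**Lemma 3.2** *Let an iterate have margin at least $1/(3K^2)$ at a corner, and set $\omega:=v^{(i)}/\bar v'^{(i)}$. Then*

$$x=\bar x_{\mathcal B}(t)+O(\eta),\qquad v=(1-\omega)\bar v+\omega\bar v'+O(\eta),\qquad 0<\omega\le1+O(\eta). \tag{3.7}$$

*In particular, $x$ and $v$ are $O(1)$.*

**Proof:** Since $x^Tv\le\eta$, both $x^{\mathcal N}$ and $v^{\mathcal R}$ are $O(\eta)$. The formula for $x$ follows from (3.2).

The vector $y=v-(1-\omega)\bar v-\omega\bar v'$ lies in $g-v_0+\operatorname{range}(A^T)$. It satisfies $y^{(i)}=0$ and $y^{\mathcal R}=O(\eta)$, so (3.2) and (3.5) give $y=O(\eta)$. Finally, $0<v^{(j)}=(1-\omega)\bar v^{(j)}+O(\eta)$ bounds $\omega$. □

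The next lemma determines the sign of one increment in the pair $i$, however small its two members are.

**Lemma 3.3** *Consider a step from an iterate with margin at least $1/(3K)$ at a corner $(\mathcal B,i,j)$.*

(a) *At an arrival corner, $\Delta v^{(i)}\gtrsim\alpha\mu$, $\Delta v^{(j)}\le O(\eta h)$, and $\Delta x=O(h+\Delta v^{(i)})$.*

(b) *At a departure corner, $\Delta x^{(i)}>0$ and $\Delta x=O(h+\Delta x^{(i)})$.*

**Proof:** By (3.5), (3.6) and Assumption 3.2, the right hand side of (3.3) is $O(\eta h)$ for every pair. Let $E:=\eta(h+\|\Delta x\|)$. Then (3.3) gives $\Delta v^{\mathcal R}=O(E)$, and (3.4) gives $g_+-g=O(E)$. Using (3.2) and then (3.3), we obtain for $q\in\mathcal N$

$$\Delta v^{(q)}=-M_{iq}\Delta v^{(i)}+O(E),\qquad \Delta x^{(q)}=\frac{x^{(q)}}{v^{(q)}}M_{iq}\Delta v^{(i)}+O(E). \tag{3.8}$$

Define
$$\beta:=\sum_{q\in\mathcal N}M_{iq}^2\,x^{(q)}/v^{(q)},$$
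which is positive and $O(\eta)$. Since $|M_{iq}|\le KM_{iq}^2$, we have $\Delta x^{\mathcal N}=O(\beta|\Delta v^{(i)}|+E)$. Further, $\Delta x^{\mathcal B}=h\xi^{\mathcal B}+M\Delta x^{\mathcal N}$. Absorbing the term $O(\eta\|\Delta x\|)$ on the left gives

$$\Delta x=O(h+\beta|\Delta v^{(i)}|). \tag{3.9}$$

Row $i$ now reads $\Delta x^{(i)}=\xi^{(i)}h+\beta\Delta v^{(i)}+O(\eta(h+\beta|\Delta v^{(i)}|))$. We may therefore write

$$\Delta x^{(i)}=\tilde\xi h+\tilde\beta\Delta v^{(i)},\qquad \tilde\xi=\xi^{(i)}+O(\eta),\qquad \beta/2\le\tilde\beta\le2\beta. \tag{3.10}$$

Solving (3.10) together with (3.3) yields

$$(x^{(i)}+\tilde\beta v^{(i)})\,\Delta v^{(i)}=\alpha\mu-v^{(i)}(\tilde\xi h+\alpha x^{(i)}), \tag{3.11a}$$
$$(x^{(i)}+\tilde\beta v^{(i)})\,\Delta x^{(i)}=\tilde\beta\alpha\mu+x^{(i)}(\tilde\xi h-\tilde\beta\alpha v^{(i)}). \tag{3.11b}$$

At an arrival corner we have $\tilde\xi<0$, $h\ge\alpha(1-t)$ and $x^{(i)}=\xi^{(i)}(t-\tau_l)+O(\eta)$. Thus
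$$\tilde\xi h+\alpha x^{(i)}\le\alpha\left(\xi^{(i)}(1-\tau_l)+O(\eta)\right)<0,$$
and (3.11a) gives $\Delta v^{(i)}\gtrsim\alpha\mu$. The other claims in (a) follow from (3.8), (3.9) and $M_{ij}\ge1/K$.

At a departure corner, $\tilde\xi h-\tilde\beta\alpha v^{(i)}=h(\xi^{(i)}+O(\eta))>0$, so $\Delta x^{(i)}>0$ by (3.11b). By (3.10), $\beta|\Delta v^{(i)}|=O(h+\Delta x^{(i)})$. Together with (3.9) this proves (b). □

### 3.3 Passing Through the Pivots

We call an iterate *ready for pivot $l$*, $1\le l\le P+1$, if $t\ge\bar\tau_{l-1}$ and if, for the basis $\mathcal B_{l-1}$, all basic components of $x$ and all nonbasic components of $v$ are at least $1/(3K^2)$. Let

$$L:=\frac{\ln(1/\eta)}{2\ln(1/(1-\iota))}\ge\frac{C_0}2\ge2.$$

**Lemma 3.4** *Let iterate $k_0$ be ready for pivot $l\le P$. Let $k_3$ be the first index with $t_{k_3}\ge\bar\tau_l$, or the last index of the run if there is none. Then:*

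(a) *For $k_0\le k\le k_3$, we have $x_k=\bar x(t_k)+O(\eta)$, and $x_k$, $v_k$ are $O(1)$.*

(b) *For $k_0\le k<k_3$ and all $q$, $\ \max\{x_k^{(q)},v_k^{(q)}\}\gtrsim(\mu_k/T)^{\kappa/(\kappa+1)}$.*

(c) *$\sum_{k_0\le k<k_3}\|x_{k+1}-x_k\|=O(1)$.*

(d) *If $t_{k_3}\ge\bar\tau_l$, then iterate $k_3$ is ready for pivot $l+1$, and $k_3-k_0\ge L$.*

**Proof:** Write $i=i_l$ and $j=j_l$. We follow the iterates in order. If the run ends before one of the indices defined below, the argument stops there.

*Arrival.* We use the arrival corner. Lemma 3.2 applies to iterate $k_0$, and $x^{(i)}\gtrsim1$ gives $\omega=O(\eta)$ there. Let $k_2>k_0$ be the first index with $\omega\ge1/2$.

Suppose that Lemma 3.2 applies to an iterate with $k_0\le k<k_2$. Then $x^{(i)}>0$ implies $t\le\tau_l+O(\eta)<\bar\tau_l$. Since $t\ge\bar\tau_{l-1}$ and $\omega<1/2$, (3.7) and Assumption 3.1 II show that the margin is at least $1/(2K)-O(\eta)\ge1/(3K)$. By (2.3), the next iterate has margin at least $1/(3K^2)$.

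By induction, (3.7) holds for $k_0\le k\le k_2$, and Lemma 3.3(a) applies to all steps in between. In particular, $v^{(i)}$ increases and stays $O(1)$, so these steps contribute $O(1)$ to the sum in (c).

At $k_2$ we have $v^{(i)}\ge1/(2K)$, and hence $x^{(i)}=O(\eta)\le\sqrt\eta/(3K^2)$. Since $x_{k_0}^{(i)}\ge1/(3K^2)$, rule (2.3) implies $k_2-k_0\ge L$.

*Growth of $v^{(i)}$ and $x^{(j)}$.* Let $k_1>k_0$ be the first index with $x^{(i)}\le1/(6K^2)$. By (2.3), $x^{(i)}\ge1/(6K^3)$ for $k_0\le k\le k_1$, so $k_1<k_2$. By (3.7), $t_{k_1}-t_{k_0}\gtrsim1$. Thus (3.6) and Assumption 3.2 II give

$$S:=\sum_{k_0\le k'<k_1}\alpha_{k'}\mu_{k'}\gtrsim\mu_k/T\qquad\text{for every step }k\ge k_1. \tag{3.12}$$

Lemma 3.3(a) shows that $v_{k_1}^{(i)}\gtrsim S$. By Lemma 3.1(b) and (3.6),

$$v_k^{(i)}\,(x_k^{(i)})^{1/\kappa}\gtrsim S\qquad\text{for }k_1\le k\le k_2.$$

For $k<k_2$ this proves (b) for $q=i$. For $q\ne i$ it follows from the margin, since $\mu_k/T\le1$.

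For the pair $j$, (3.3), (3.6) and Lemma 3.3(a) give

$$x_+^{(j)}=\left(1-\alpha-\frac{\Delta v^{(j)}}{v^{(j)}}\right)x^{(j)}+\frac{\alpha\mu}{v^{(j)}}\ge(1-\alpha)(1-O(\eta h))\,x^{(j)}+\frac{\alpha\mu}{v^{(j)}}.$$

Any product of the factors $(1-\alpha)(1-O(\eta h))$ is at least $1/(4K)$. Using also the margin at $k_2$, we obtain

$$x_{k_2}^{(j)}\gtrsim S,\qquad v_{k_2}^{(j)}\ge1/(3K^2). \tag{3.13}$$

*Departure.* At $k_2$, (3.7) gives $t=\tau_l+O(\eta)$ and $1/2\le\omega\le1+O(\eta)$. So the margin at the departure corner is at least $1/(3K)$. The parameter of Lemma 3.2 for this corner is $\omega':=v^{(j)}/\bar v_{l-1}^{(j)}$, and $\omega'\le1/2+O(\eta)$ at $k_2$.

Suppose that iterates $k_2,\dots,k$, with $k<k_3$, have margin at least $1/(3K)$ at the departure corner. Then Lemma 3.2 applies to iterate $k+1$. By Lemma 3.3(b), $x^{(j)}$ increases in each of these steps, so (3.3), (3.6), (3.12) and (3.13) give

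$$\Delta v^{(j)}\le\alpha\mu/x^{(j)}=O(h). \tag{3.14}$$

If $\omega'>1/2$ at iterate $k+1$, then $x_{k+1}^{(j)}=O(\eta)$, and (3.7) gives $t_{k+1}-t_{k_2}=O(\eta)$. Summing (3.14) then shows $v_{k+1}^{(j)}\le v_{k_2}^{(j)}+O(\eta)$. In either case, $\omega'\le1/2+O(\eta)$ at iterate $k+1$. If $t_{k+1}<\bar\tau_l$, it follows from (3.7) that the margin is again at least $1/(2K)-O(\eta)\ge1/(3K)$.

By induction, Lemma 3.3(b) applies to all steps $k_2\le k<k_3$. As $x^{(j)}$ increases and stays $O(1)$, this completes (c). Lemma 3.1(b), (3.6) and (3.13) give $x_k^{(j)}(v_k^{(j)})^{1/\kappa}\gtrsim S$. Together with the margin, this completes (b).

If $t_{k_3}\ge\bar\tau_l$, then iterate $k_3$ has margin at least $1/(3K^2)$, and (3.7) gives $x^{(j)}\ge1/(2K)-O(\eta)$. This proves (d).

Finally, $t_{k_3}\le\tau_{l+1}+O(\eta)$, by positivity of $x^{(i_{l+1})}$ if $l<P$ and by (3.5) if $l=P$. So each use of (3.7) was at a value of $t$ within $O(\eta)$ of the interval on which the basis is optimal. This proves (a). □

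We can now remove the a priori bounds (3.5).

**Theorem 3.1** *Under Assumptions 3.1 and 3.2, every iterate with $t_k\le\bar\tau_P$ satisfies*
$$x_k^Tv_k<\eta,\qquad\|x_k-\bar x(t_k)\|\le\sqrt\eta.$$
*Moreover, $t_k<\bar\tau_P$, and hence $\theta_k>1-1/T$, for all $k<PL$.*

**Proof:** The vectors $x_0-\bar x_0(0)$ and $v_0-\bar v_0$ are orthogonal, and $\bar x_0(0)^T\bar v_0=0$. Therefore
$$x_0^T\bar v_0+\bar x_0(0)^Tv_0=x_0^Tv_0\le\eta/2.$$
It follows that the nonbasic part of $x_0$ and the basic part of $v_0$ are $O(\eta)$. By (3.2), the starting point is ready for pivot 1.

Any controlled run is thus covered by at most $P\le K$ applications of Lemma 3.4. Parts (a) and (b) of that lemma, together with Lemma 3.1(a), show that each step increases $x^Tv$ by at most

$$O\left(\alpha\mu\,(\mu/T)^{-\kappa/(\kappa+1)}\right)=O\left(h\,(\mu/T)^{1/(\kappa+1)}\right)=O(h\eta^2).$$

By (3.4), (3.6) and part (c),
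$$\|g_k-v_0\|\le\eta^2\sum(\alpha T+\|\Delta x\|)=O(\eta^2).$$
Hence every iterate of a controlled run satisfies

$$\max\{x_k^Tv_k,\ \|g_k-v_0\|\}\le\eta/2+O(\eta^2)<\eta. \tag{3.15}$$

Now take any run, and suppose that the maximum in (3.15) is at least $\eta$ at some iterate with $t_k\le\bar\tau_P$. Stop at the first such iterate, and shorten the last step so that the maximum equals $\eta$. This gives a controlled run that violates (3.15), a contradiction. The first claim follows from (3.15) and Lemma 3.4(a).

If $k$ is the first index with $t_k\ge\bar\tau_P$, shorten the last step so that $t_k=\bar\tau_P$. The resulting run is controlled, and Lemma 3.4(d), applied for $l=1,\dots,P$, gives $k\ge PL$. □

The case $T=1$ quantifies the familiar difficulty of warm starts from almost optimal points, for which see [16].

**Corollary 3.1** *Let $f$ be linear, $W_k=0$, and $v_0\in\nabla f+\operatorname{range}(A^T)$. Suppose that Assumption 3.1 holds with $T=1$, that $\mu_k$ is nonincreasing with $\mu_0\le K^{-(2\kappa+2)C_0}$, and that $x_0^Tv_0\le n\mu_0$. Then the number of iterations needed to reach feasibility is at least*
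$$\frac{P\,\ln(1/\mu_0)}{(4\kappa+4)\ln(1/(1-\iota))}.$$

**Proof:** Apply Theorem 3.1 with $\eta=\mu_0^{1/(2\kappa+2)}$. □

## 4 Exponential Lower Bounds

Let $n=2N+1$ and $x=(p_1,q_1,\dots,p_N,q_N,r)$. We define $Ax=b$ by

$$\begin{aligned}p_1-q_1&=1,\\ p_j-q_j-p_{j-1}-q_{j-1}&=0\qquad(j=2,\dots,N),\\ p_N+q_N+r&=2.\end{aligned} \tag{4.1}$$

In terms of $z_j=p_j+q_j$, the feasible set is the simplex $1\le z_1\le\dots\le z_N\le2$. It contains a point with all components at least $1/n$, obtained by setting $q_j=r=1/n$. We call $(p_j,q_j)$ the variables of *level* $j$.

Given $\Lambda\ge1$, let

$$K=\left\lceil\max\{3^{N+1},\,1/(1-\iota),\,\Lambda\}\right\rceil,\qquad\eta=K^{-C_0},\qquad\hat\mu=\frac\eta{3n},\qquad\delta=\eta^{\lceil2\kappa+2\rceil},$$

and let $\hat b=(-2^{-1},\dots,-2^{-N},1)$. We define $\hat x$ by $p_1=3\hat\mu$, $q_j=3^j\hat\mu$ for $j\ge2$, and $A\hat x=\hat b$. Finally, $\hat v:=\hat\mu\hat X^{-1}e$.

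**Lemma 4.1** *We have $(\hat x,\hat v)>0$. For this starting point, the right hand side $b/\delta$, and $T=1+1/\delta$, Assumption 3.1 holds with $P=2^N-1$. The inequalities in its parts II and III are strict.*

**Proof:** We consider the bases that consist of $r$ and one variable of each level. Raising the nonbasic variable of level $j$ by one raises its partner by one. It changes $r$ and the basic variable of each later level by $\pm2$, and leaves earlier levels unchanged. So the entries of $M$ lie in $\{0,\pm1,\pm2\}$.

For the right hand side $\hat b+sb$ with $0\le s\le1$, define

$$y_1(s)=s-\tfrac12,\qquad y_j(s)=|y_{j-1}(s)|-2^{-j}.$$

Let $p_j$ and $q_j$ be the positive and negative parts of $y_j$, and let $r=1+2s-|y_N|\in[1/2,3]$. This is a nonnegative basic solution for one of our bases.

By induction, $|y_j(s)|$ is the distance from $s$ to the nearest odd multiple of $2^{-j}$, and $y_j$ changes sign at each such multiple. Thus exactly one level pivots at each point $l\,2^{-N}$, $1\le l<2^N$, and consecutive pivots belong to different levels. No $y_j$ vanishes at $s=0$ or $s=1$. At all these points the nonzero components lie in $[2^{-N},3]$.

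At $s=0$ the basis is $\{q_1,p_2,\dots,p_N,r\}$. The corresponding components of $\hat x$ are at least $2^{-N}-3^{N+1}\hat\mu\ge2^{-N-1}$, so those of $\hat v$ are at most $2^{N+1}\hat\mu$. The remaining component of $\hat v$ at level $j$ equals $3^{-j}$.

If the small components of $\hat v$ are ignored, the reduced cost at level $j$ in any of our bases is at most 1 and at least

$$3^{-j}-2\sum_{j<j'\le N}3^{-j'}=3^{-N}.$$

The small components change it by at most $2n\,2^{N+1}\hat\mu\le K^{-3}$. So all nonbasic reduced costs lie in $[3^{-N}/2,\,2]$.

Finally, the right hand side in (3.1) equals $(1-t/T)(\hat b+sb)$ with $s=t/(1+\delta-\delta t)$. The map $t\mapsto s$ is an increasing bijection of $[0,1]$ with derivative at most 2, and $1/2\le1-t/T\le1$. Hence the distances between breakpoints and the nonzero basic values are at least $2^{-N-1}>1/K$. □

Scaling this starting point towards the origin gives the main result.

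**Theorem 4.1** *Fix $\iota\in(0,1)$ and $\Lambda\ge1$. For every $N\ge1$ there is a rational point $x_0>0$, with $O(N)$ bits per component, that has the following property for the constraints (4.1). Let $f$ be arbitrary, and consider any run from $x_0$ and $v_0=X_0^{-1}e$ with*

$$\|\nabla f(x_k)\|\le\Lambda,\qquad\|W_k\|\le\Lambda,\qquad\mu_0\le1,\qquad\mu_k\le\Lambda\mu_{k'}\quad(k'\le k).$$

*Then*

$$\|Ax_k-b\|\ge(1-2^{-N})\,\|Ax_0-b\|>0\qquad\text{for all }k<2^N.$$

*The same holds for all starting points in a neighborhood of $(x_0,v_0)$.*

**Proof:** Let $x_0=\delta\hat x$. Since $\iota$ and $\Lambda$ are fixed, its components have $O(N)$ bits. Introduce the scaled quantities

$$x'=x/\delta,\qquad v'=\delta\hat\mu\,v,\qquad\mu_k'=\hat\mu\mu_k,\qquad W_k'=\delta^2\hat\mu\,W_k.$$

They form a run, with the same step lengths, for the right hand side $b/\delta$ and the objective $\hat\mu f(\delta x')$. This run starts at $(\hat x,\hat v)$.

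We have $\hat x^T\hat v=\eta/3$ and $\|W_k'\|\le\eta^2$. Since $T>\eta^{-2\kappa-2}$, we also have
$$\|\delta\hat\mu\nabla f(x_k)-\hat v\|\le2<\eta^2T,\qquad\mu_k'\le1<\eta^{2\kappa+2}T.$$
So Assumption 3.2 holds. By Lemma 4.1 and Theorem 3.1, $\theta_k>1-\delta\ge1-2^{-N}$ for all $k<PL$, and $PL\ge2(2^N-1)\ge2^N$. The claim follows from (2.4).

The breakpoints are simple zeros of affine functions, and all inequalities that involve the starting point are strict. Both assumptions therefore persist under small changes of $(x_0,v_0)$. □

Theorem 4.1 applies to the algorithm of [13] whenever the matrices $B_k$ are bounded by $\Lambda$. For a linear objective this only requires $\|B_0\|\le\Lambda$, since all BFGS updates are then skipped.

In linear programming it is customary to tie $\mu_k$ to the current gap, so that it need not be monotone. It is also customary to use separate step lengths for $x$ and $v$, each the largest in $(0,1]$ permitted by its half of (2.3); see for example [6]. Neither device removes the lower bound.

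**Corollary 4.1** *Fix $\iota\in(0,1)$ and $\sigma_{\min}\in(0,1]$. For every $N\ge1$ there is a linear program in standard form, with $4N+4$ variables, bit length polynomial in $N$, and strictly feasible primal and dual, that has the following property. Start at $x_0=v_0=e$, and use Newton directions with*
$$\mu_k=\sigma_k\,\frac{x_k^Tv_k}{4N+4},\qquad\sigma_k\in[\sigma_{\min},1].$$
*Then at least $2^N$ iterations are needed to halve the primal residual. This holds for all common step lengths satisfying (2.3), and also for the separate maximal step lengths.*

**Proof:** Take $n=2N+1$ and $\Lambda=6n(n+1)/\sigma_{\min}$. Begin with the problem $\min\{\hat v^Tx:Ax=b/\delta,\ x\ge0\}$ and the starting point $(\hat x,\hat v)$. Append one variable with a zero column, cost 1, and starting pair $(\hat\mu,1)$. Let $c>0$ be the cost vector of the enlarged problem, $Z$ a null space matrix, and $x_F>0$ a feasible point.

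Form the direct product of this problem with its dual, written as

$$\min\{x_F^T\tilde x:\ Z^T\tilde x=Z^Tc,\ \tilde x\ge0\},$$

and start the second block at the starting pair of the first, with $x$ and $v$ interchanged. The product and its dual are strictly feasible.

The systems (2.1) of the two blocks have unique solutions and differ only by this interchange. By induction the symmetry persists, and the separate maximal step lengths coincide. In all cases, therefore, the original $n$ pairs form a run in the sense of Section 2.2.

We verify Assumption 3.2 for this run by induction, as long as $t_k<\bar\tau_P$. Part I is immediate. The multiplier of the appended variable stays equal to 1, so its complementarity product obeys $\pi_{k+1}=(1-\alpha_k)\pi_k+\alpha_k\mu_k$.

Suppose that all earlier barrier parameters lie in $[\eta/\Lambda,\eta]$. Then $\hat\mu/2\le\theta_k\hat\mu\le\pi_k\le\eta$. By Theorem 3.1, applied to the steps taken so far, the original pairs have a gap below $\eta$. Hence

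$$\frac\eta\Lambda=\frac{\sigma_{\min}\hat\mu}{2(n+1)}\le\mu_k\le\frac{2\eta}{n+1}\le\eta.$$

This proves part II, and Theorem 3.1 gives $\theta_k>1/2$ for $k<2^N$.

All starting products equal $\hat\mu$. Dividing each variable by its starting value and the objective by $\hat\mu$ therefore moves the starting point to $(e,e)$. The method is invariant under this scaling, and the bit length remains polynomial. □

## 5 Increasing Barrier Parameters

The restriction on the growth of $\mu_k$ in Theorem 4.1 cannot be dropped. Treating the barrier parameter and the infeasibility as independent parameters goes back to [9], and the estimates below are of the type used in [8, 17].

**Assumption 5.1** *The matrices $W_k$ are symmetric positive semidefinite, and $v_0=\bar\mu_0X_0^{-1}e$. There are a feasible point $x_F$ and a constant $\Gamma\ge\max\{2,n\}$ with the following properties.*

I. *$x_0\ge e/\Gamma$, $x_F\ge e/\Gamma$, and $1/\Gamma\le\bar\mu_0\le\Gamma$.*

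II. *Every $x\ge0$ with $Ax$ on the segment from $Ax_0$ to $b$ satisfies $\|x\|\le\Gamma$.*

III. *$\|\nabla f(x_k)\|\le\Gamma$ and $\|W_k\|\le\Gamma$ for all $k$.*

Let $\vartheta=1/(25\sqrt n)$, $\varepsilon=11\vartheta^2$ and $\bar\mu_k=(1+\varepsilon)^k\bar\mu_0$. In iteration $k$ we try $\alpha=1,\frac12,\frac14,\dots$, each time solving (2.1) with

$$\mu_k=(1+\varepsilon/\alpha)\,\bar\mu_k. \tag{5.1}$$

Let $\rho:=\max\{\|X^{-1}\Delta x\|,\|V^{-1}\Delta v\|\}$. We accept $\alpha=1$ if $\rho\le1/2$, and a smaller $\alpha$ if $\rho\le\vartheta$. This is a run with $\iota=1/2$. All trials of an iteration share one matrix factorization, and $\Gamma$ need not be known.

**Theorem 5.1** *Under Assumption 5.1, this rule is well defined and accepts a full step within $O(n^{3/2}\ln\Gamma)$ iterations, with an absolute implied constant. The resulting iterate is strictly feasible.*

**Proof:** Before the first full step we have

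$$\|XVe-\bar\mu e\|\le\bar\mu/10. \tag{5.2}$$

Indeed, (2.1c) and (5.1) give
$$X_+V_+e-\bar\mu_+e=(1-\alpha)(XVe-\bar\mu e)+\operatorname{diag}(\Delta x)\Delta v,$$
and the last term has norm at most $1.1\bar\mu\vartheta^2=\varepsilon\bar\mu/10$.

Define $g_k$ by (3.4) with $\tilde g_k=\nabla f(x_k)$, so that $\|g_k\|\le\Gamma^3+2k\Gamma^2$. For a trial step let

$$u=\alpha\theta(x_F-x_0),\qquad u'=\alpha(\nabla f(x)-g)+Wu,\qquad D=X^{1/2}V^{-1/2}.$$

Then $y=\Delta x-u$ satisfies $Ay=0$, and $\Delta v-u'\in Wy+\operatorname{range}(A^T)$. The vectors $D^{-1}y$ and $D(\Delta v-u')$ therefore have the inner product $y^TWy\ge0$, and neither is longer than their sum. By (2.1c) and (5.1), this sum is
$$(XV)^{-1/2}\left(\varepsilon\bar\mu e+\alpha(\bar\mu e-XVe)-Vu-Xu'\right).$$
Using (5.2), we obtain

$$\rho\le\frac1{0.9}\left(\varepsilon\sqrt n+\frac\alpha{10}+\frac{2\|Vu\|+2\|Xu'\|}{\bar\mu}\right). \tag{5.3}$$

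The first term contributes at most $\vartheta/2$, and the others are proportional to $\alpha$. So the backtracking terminates.

After $O(n\ln\Gamma)$ iterations, the inequality $\bar\mu_k\ge20(k+3)\Gamma^4$ holds and remains valid. From then on, $\|Xu'\|\le\alpha\bar\mu/20$. The point $\tilde x=\theta x_0+(1-\theta)x_F$ satisfies $A\tilde x=Ax$, and therefore

$$\tilde x^Tv=x^Tv+g^T(\tilde x-x)\le1.2\,n\bar\mu.$$

Thus $\|Vu\|\le1.2\,\alpha\chi n\bar\mu$, where

$$\chi:=\max_q\frac{\theta\,|x_F^{(q)}-x_0^{(q)}|}{\tilde x^{(q)}}\le\min\left\{\theta\Gamma^2,\ \frac1{1-\theta}\right\}.$$

Now (5.3) gives $\rho\le\vartheta/2+\alpha(1/4+3n\chi)$. The accepted step length consequently satisfies

$$\alpha\ge\frac{\vartheta}{1+12n\chi}\ge\frac{\vartheta}{13n}\max\{\Gamma^{-2},\,1-\theta\}.$$

As long as $\theta\ge1/2$, each step increases $1-\theta$ by at least $\alpha/2$, so this phase lasts $O(n^{3/2}\ln\Gamma)$ iterations. Afterwards, each step multiplies $\theta$ by at most $1-\vartheta/(26n)$. Within a further $O(n^{3/2}\ln\Gamma)$ iterations we reach $\theta\le1/(15n\Gamma^2)$. Then $\rho\le1/2$ for $\alpha=1$, and (2.4) shows that the new iterate is feasible. □

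For the constraints and the starting point of Theorem 4.1, we can take $\Gamma=2^{O(N)}$. With bounded gradients, bounded positive semidefinite $W_k$, and $\iota=1/2$, the directions (2.1) thus reach feasibility in $O(N^{5/2})$ iterations under (5.1). They need at least $2^N$ iterations for every nonincreasing sequence $\mu_k\le1$.

**Remark:**

Theorem 5.1 concerns feasibility only, and the barrier parameter has to be reduced afterwards. The lower bounds do not assert divergence. They also do not cover higher order corrector directions, starting points adapted to the size of the solution, or the multiplier resets and restoration phase of [14].
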